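# Faster Coordinate Descent Using Both Rows and Columns

Claude

*Autonomous unpublished manuscript*

**Abstract**

On a problem given by a data matrix $A$, accelerated coordinate descent with square-root sampling can be run on the rows or on the columns. On the rows, it reads each entry at a rate proportional to the norm of that entry's row. On the columns, the column norm takes this role.

We show that the choice can be made separately for every entry. Our method solves separable bilinear saddle-point problems with strong convexity $\sigma$ in expected time
$$O\Big(\Big(\mathrm{nnz}(A)+\frac1\sigma\sum_{A_{ij}\ne0}\min\{\|\text{row }i\|,\|\text{column }j\|\}\Big)\log\frac1\varepsilon\Big).$$
This covers empirical risk minimization and least squares. The sum is $O(\mathrm{nnz}(A)^{3/4}\|A\|_F)$ for every matrix. Even on $0/\pm1$ matrices, it can beat both one-sided bounds by a factor of order $\sqrt{\mathrm{nnz}(A)}$. A refinement also subsumes the entry-sampling bounds of Gupta and Sidford and of Carmon, Jin, Sidford and Tian for regression. For span methods on matrices with operator entries, we prove a matching lower bound for every profile of norms shared by the rows and the columns.

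# 1 Introduction

The running time of a coordinate method depends on how often each coordinate is selected and on how much data each selection touches. In this paper we study the two together for the problem
$$\min_{w\in\mathbb R^d}\max_{y\in\mathbb R^n}\ \sum_{j=1}^d\psi_j(w_j)+\langle y,Aw\rangle-\sum_{i=1}^n\chi_i(y_i).\tag{1.1}$$
The functions $\psi_j,\chi_i$ are closed, proper and, until Section 6, $\sigma$-strongly convex. We write $a_i$ for the rows of $A$, $a^j$ for its columns, and $m$ for its number of nonzero entries. We assume that no row or column is zero.

**Rows vs. Columns.** The method `NU_ACDM` of Allen-Zhu, Qu, Richtárik and Yuan [5] samples coordinates according to the square roots of their smoothness parameters (see also Nesterov and Stich [17]). On the dual of (1.1), it selects row $i$ about $1+\|a_i\|/\sigma$ times for each halving of the error. With sparse updates, its running time is $\widetilde O(m+\Lambda_{\rm row}/\sigma)$. On the primal it is $\widetilde O(m+\Lambda_{\rm col}/\sigma)$. Here
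$$\Lambda_{\rm row}=\sum_{A_{ij}\neq0}\|a_i\|,\qquad \Lambda_{\rm col}=\sum_{A_{ij}\neq0}\|a^j\|.$$

One can compute both numbers and use the cheaper side. But a matrix may have heavy rows and also heavy columns, as a text corpus has long documents and also frequent words. Most entries of a heavy row then lie in light columns, and most entries of a heavy column lie in light rows. This suggests a question:

> *Must all entries be charged to the same side, or can each entry pay only for the lighter of its row and its column?*

## 1.1 The Basic Bound

We show that each entry can pay the smaller price. Define
$$\Lambda\overset{\rm def}=\sum_{A_{ij}\ne0}\min\{\|a_i\|,\|a^j\|\}.$$
Write $x=(w,y)$, and let $x^*$ be the saddle point.

**Theorem 1.1.** *Given $x_0$ and $\varepsilon\in(0,1/2]$, the method* `RC_CD` *of Section 5 finds $x$ with $\mathbb E\|x-x^*\|^2\le\varepsilon\|x_0-x^*\|^2$ in expected time*
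$$O\big((m+\Lambda/\sigma)\log(1/\varepsilon)\big).$$

Clearly $\Lambda\le\min\{\Lambda_{\rm row},\Lambda_{\rm col}\}$. The ratio approaches $\min\{n,d\}$ for a dense matrix with one dominant entry.

Call rows and columns *lines*. Let $\alpha$ be the least integer such that each nonzero entry can be assigned to one of its two lines, with no line receiving more than $\alpha$ entries. This is the pseudoarboricity of the sparsity pattern. We will see that
$$\Lambda\le\sqrt{2\alpha m}\,\|A\|_F\le\sqrt2\,m^{3/4}\|A\|_F.\tag{1.2}$$
The corresponding estimate for a one-sided method has the largest number of nonzeros in a row, or in a column, in place of $\alpha$.

| Method | Cost | Arrow | Zipf | Dense |
|---|---|---|---|---|
| Accelerated gradient [15] | $m\Vert A\Vert_2$ | $n^{3/2}$ | $n^{3/2}$ | $n^2$ |
| `NU_ACDM`, better side [5] | $\min\{\Lambda_{\rm row},\Lambda_{\rm col}\}$ | $n^{3/2}$ | $n^{3/2}$ | $n$ |
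| Gupta–Sidford [13] | $m^{2/3}\Gamma^{1/3}$ | $n^{4/3}$ | $n^{4/3}$ | $n^{4/3}$ |
| Carmon et al. [7] | $\sqrt m\,L_{\rm co}$ | $n^{3/2}$ | $n^{3/2}$ | $n$ |
| this paper | $\Lambda$ | $n$ | $n^{5/4}$ | $1$ |

Table 1: Each method runs in time $\widetilde O(m+\text{Cost}/\sigma)$. The bounds of [13, 7] are for regression with $A^TA\succeq\sigma^2I$, as listed in [7, Table 3]. Here $\Gamma=\|A\|_F\sum_i\|a_i\|_1\|a_i\|$ and $L_{\rm co}^2=\max\{\sum_i\|a_i\|_1^2,\sum_j\|a^j\|_1^2\}$. The last three columns omit constants and logarithms.

The examples in Table 1 are $n\times n$ matrices.

- **Arrow.** The entries are $\pm1$ throughout the first row and first column, and in $O(1)$ further positions of each line. The corner entry contributes $\sqrt n$ to $\Lambda$, and every other nonzero contributes $O(1)$.
- **Zipf.** $A_{ij}=\pm1$ if $ij\le n$, and $A_{ij}=0$ otherwise. Then $\Lambda\le2\sum_j\min\{j,n/j\}\sqrt{n/j}=O(n^{5/4})$.
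- **Dense.** $|A_{ij}|=(ij)^{-2}$, so $\Lambda=O(\log n)$.

## 1.2 The Refined Bound

The quantity $\Lambda$ charges a tiny entry as much as a large one in the same lines, whereas the bounds of [13, 7] benefit from small entries. Our method can benefit from them too.

Let $r_u$ be the Euclidean norm of line $u$. If lines $u$ and $v$ cross at a nonzero entry, let $a_{uv}$ be its absolute value. Summing over all ordered pairs of this kind, define
$$\Lambda^\star\overset{\rm def}=\sum_{(u,v)}\min\Big\{r_u,\ r_v,\ \frac{a_{uv}}{\sqrt{\omega_{uv}}}\Big\},\qquad \omega_{uv}\overset{\rm def}=\frac12\Bigg(\frac{a_{uv}^{2/3}}{\sum_{v'}a_{uv'}^{2/3}}+\frac{r_v^2}{\|A\|_F^2}\Bigg).$$

**Theorem 1.2.** *After $O(m\log m)$ preprocessing time, Theorem 1.1 holds with $\Lambda^\star$ in place of $\Lambda$. Moreover,*
$$\Lambda^\star\le\min\big\{2\Lambda,\ \ 3\sqrt m\,L_{\rm co},\ \ 5m^{2/3}\Gamma^{1/3}\big\}.\tag{1.3}$$

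Since $\Lambda\le m\|A\|_2$, one method meets every bound of Table 1 on every matrix.

**Our Technique.** An entry of $A$ carries information between two lines. The sender can push it whenever the sender is updated, or the receiver can pull it whenever the receiver is updated. If the less frequently updated line always does this work, the entry is touched at the smaller of the two rates.

This does not help dual coordinate descent, where a step on row $i$ involves every primal variable in that row. We need a method in which *every* line $u$, on either side, is evaluated only about $1+r_u/\sigma$ times per halving of the error. We obtain one by letting each variable depend only on the accumulated sum of its inputs, and by damping it toward its last sampled value at its own rate.

**Remark 1.3.** Section 7 shows that Theorem 1.1 is tight, including the logarithm, on several families of instances in a span model with operator entries. We do not claim optimality for each individual matrix, or a lower bound on scalar arithmetic.

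# 2 Applications

All bounds in this section and in Section 6 also hold with $\Lambda^\star$, after the preprocessing of Theorem 1.2.

**Empirical Risk Minimization.** Consider
$$\min_w\ \frac1n\sum_{i=1}^n\phi_i(\langle a_i,w\rangle)+\sum_{j=1}^d\varphi_j(w_j),$$
where each loss $\phi_i$ is convex and $1/\gamma$-smooth, and each $\varphi_j$ is $\lambda$-strongly convex. Its saddle function is
$$\sum_j\varphi_j(w_j)+\frac1n\langle y,Aw\rangle-\frac1n\sum_i\phi_i^*(y_i).$$
Change variables to $\sqrt\lambda\,w$ and $\sqrt{\gamma/n}\,y$, and multiply by $\sqrt{n\lambda\gamma}$. The result is (1.1) with the same $A$ and with $\sigma=\sqrt{n\lambda\gamma}$. Theorem 1.1 therefore gives:

**Theorem 2.1.** *The expectation of $\lambda\|w-w^*\|^2+\frac\gamma n\|y-y^*\|^2$ can be reduced by a factor $\varepsilon$ in expected time*
$$O\Big(\Big(m+\frac{\Lambda}{\sqrt{n\lambda\gamma}}\Big)\log\frac1\varepsilon\Big).$$

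Lemma 6.2 converts this into a bound on the duality gap. Problems that lack strong convexity on one side, such as SVM and Lasso, are covered by Theorem 6.1(b).

**Solving Linear Systems.** For a consistent system with smallest singular value $\sigma$, the accelerated Kaczmarz method of [5, Theorem 2.3] takes time $O(\frac d\sigma\sum_i\|a_i\|\log\frac1\varepsilon)$. At the price of an additive term $m\log\frac1\varepsilon$, we replace $d\sum_i\|a_i\|$ by $\Lambda$. We also allow inconsistent systems.

**Theorem 2.2.** *Suppose $A^TA\succeq\sigma^2I$, and let $w^*$ minimize $\|Aw-b\|$. In expected time $O((m+\Lambda/\sigma)\log\frac1\varepsilon)$ one can find $w$ with*
$$\mathbb E\|w-w^*\|^2\le\varepsilon\big(\|w_0-w^*\|^2+\|Aw^*-b\|^2/\sigma^2\big).$$

The proof is in Section 6.

# 3 Other Related Work

Csiba and Richtárik [10] compared the total cost of primal and dual non-accelerated coordinate descent, with one side chosen for the whole matrix. Primal-dual coordinate methods [20, 8, 2] allow general proximal terms and process one full line per step. Yu, Lin and Yang [19] sample both primal and dual coordinates, and obtain savings for factorized data and for expensive proximal maps.

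The closest algorithm to ours is that of Diakonikolas [12] for variational inequalities. It also combines a table of stored values, dual averaging and lazy updates. If the lines of $A$ are taken as its components, its iteration bound scales as $(\sum_ur_u^{2/3})^{3/2}/\sigma$ under the best sampling. Ours scales as $\sum_ur_u/\sigma$, which is smaller by $\sqrt{n+d}$ when the norms are equal.

We use several known ideas.

- The table of stored values comes from SAGA [11, 6], and dual averaging from Nesterov [16].
- Attraction toward a stored point appears in [4, 7, 3]. We apply it line by line, each line at its own rate.
- Storing a dense iterate as a combination of two sparsely changing vectors follows Lee and Sidford [14].
- Charging an edge to its lighter endpoint goes back to Chiba and Nishizeki [9]. Storing part of a residual and computing the rest on demand is also used in the coordinate mirror descent of [21].

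For regression, preconditioning by row sampling (for instance [1]) gives bounds that can be better on very tall matrices. These are not comparable with ours.

# 4 Notations

Let $V$ be the set of $n+d$ lines, so that $x=(w,y)\in\mathbb R^V$ and $|V|\le2m$. We write $x[u]$ for a coordinate, $\mathbf e_u$ for a basis vector, and $\|\cdot\|$ for the Euclidean norm. Define
$$K(w,y)=(A^Ty,-Aw),\qquad g(w,y)=\sum_j\psi_j(w_j)+\sum_i\chi_i(y_i).$$
The matrix $K$ is skew-symmetric, and $\|K\mathbf e_u\|=r_u$. The saddle points of (1.1) are the solutions of
$$0\in Kx+\partial g(x).\tag{4.1}$$
When $g$ is strongly convex there is exactly one.

Let $\mathrm{prox}_{tg}(z)=\arg\min_x\{tg(x)+\frac12\|x-z\|^2\}$. This map acts coordinate by coordinate. An arithmetic operation, a rounding, a random draw and a scalar proximal map each take unit time.

**Definition 4.1.** *A* splitting *partitions the nonzero entries of each column $K\mathbf e_u$ into* pieces. *A piece $s$ has an owner $u(s)$, a vector $q_s\in\mathbb R^V$ holding its entries, and a rate $\rho_s\ge\sigma$. With $\mu_s=\|q_s\|^2/\rho_s^2$, we require*
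$$\sum_{s:\,u(s)=u}\mu_s\le1\qquad\text{for every }u\in V.\tag{4.2}$$
*We also define*
$$\nu_u=\sum_{s:\,u(s)=u}\rho_s,\qquad R=\sum_s\rho_s,\qquad C=\sum_s\ \sum_{v:\,q_s[v]\ne0}\min\{\rho_s,\nu_v\}.$$

Note that $Kx=\sum_sx[u(s)]\,q_s$ and $q_s[u(s)]=0$.

# 5 RC_CD in the Strongly Convex Case

Algorithm 1 works with any splitting. For Theorem 1.1 it is enough to think of one piece per line, with rate $\max\{\sigma,r_u\}$.

Each piece stores the value $z_s$ that its owner had when the piece was last drawn. Line 4 adds to $h$ an estimate of $Kx$ built from these values. In Line 7, the first term makes this estimate unbiased and the second is the damping.

---

**Algorithm 1** `RC_CD`$(K,g,x_0,T)$

**Input:** a $\sigma$-strongly convex separable $g$; a splitting of $K$; a point $x_0$; a number of iterations $T\geq1$.

1. $\tau\leftarrow\frac{\sigma}{4R}$, $\ H_0\leftarrow0$, $\ h\leftarrow0$. For each piece, $p_s\leftarrow\rho_s/R$ and $z_s\leftarrow x_0[u(s)]$.
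2. **for** $k\leftarrow1$ **to** $T$ **do**
3. $\quad\beta_k\leftarrow(1-\tau)^{-k}$, $\ \eta_k\leftarrow\frac{\beta_k}{3R}$, $\ H_k\leftarrow H_{k-1}+\eta_k$.
4. $\quad h\leftarrow h+\eta_k\sum_sz_sq_s$.
5. $\quad x_k\leftarrow\mathrm{prox}_{H_kg}(x_0-h)$.
6. $\quad$Draw $s$ with probability $p_s$, and set $\delta\leftarrow x_k[u(s)]-z_s$.
7. $\quad h\leftarrow h+\frac{\beta_k\delta}{3}\big(\frac{q_s}{\rho_s}+\mu_s\mathbf e_{u(s)}\big)$, $\ z_s\leftarrow z_s+\delta$.
8. **end for**
9. **return** $x_{\rm out}=\mathrm{prox}_{H_Tg}(x_0-h)$.

---

**Theorem 5.1.** *For every splitting,*
$$\mathbb E\|x_{\rm out}-x^*\|^2\le\frac43\Big(1-\frac{\sigma}{4R}\Big)^T\|x_0-x^*\|^2.$$

The vectors $h$ and $x_k$ are never formed inside the loop, since Line 6 needs only one coordinate.

**Lemma 5.2** (Per-Iteration Cost). *Algorithm 1 can be implemented in expected time $O(1+C/R)$ per iteration, plus $O(m)$ for initialization and output.*

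Together, these give relative accuracy $\varepsilon$ in expected time
$$O\Big(m+\frac{R+C}{\sigma}\log\frac1\varepsilon\Big).\tag{5.1}$$

## 5.1 Proof Outline

Using the values of $h$ and $z$ at the end of iteration $k$, define
$$\ell_k(x)=\tfrac12\|x-x_0\|^2+H_kg(x)+\langle h,x\rangle,$$
$$D_k=\ell_k(x^*)-\min_x\ell_k(x),\qquad Z_k=\frac12\sum_s\mu_s\big(z_s-x^*[u(s)]\big)^2.$$
We take $\ell_0(x)=\frac12\|x-x_0\|^2$ and $\beta_0=1$. Because $\beta_k-\beta_{k-1}=\tau\beta_k\le\sigma\eta_k$, we have $1+\sigma H_k\ge\beta_k$. Hence $\ell_k$ is $\beta_k$-strongly convex.

Fix $k$ and condition on the first $k-1$ draws. These determine $x_k$. Using the values $z_s$ before Line 7, put
$$\tilde x=x_k-x^*,\qquad \tilde x_s=\tilde x[u(s)],\qquad \delta_s=x_k[u(s)]-z_s.$$
Let $\mathbb E_k$ denote expectation over the $k$-th draw. The first lemma describes the dual averaging step.

**Lemma 5.3.**
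$$\mathbb E_kD_k\le D_{k-1}-\frac{\sigma\beta_k}{6R}\|\tilde x\|^2-\frac{\beta_k}3\sum_sp_s\mu_s\delta_s\tilde x_s+\frac{\beta_k}9\sum_sp_s\mu_s\delta_s^2.$$

The last sum is the sampling noise, and the one before it comes from the damping. The change in the stored values accounts for both.

**Lemma 5.4.** *We have*
$$\mathbb E_kZ_k=Z_{k-1}+\sum_sp_s\mu_s\Big(\delta_s\tilde x_s-\frac{\delta_s^2}2\Big)\qquad\text{and}\qquad Z_{k-1}\le2\|\tilde x\|^2+\frac23\sum_s\mu_s\delta_s^2.$$

Add $\beta_k/3$ times the identity of Lemma 5.4 to Lemma 5.3. The terms $\delta_s\tilde x_s$ cancel. Using $p_s\ge\sigma/R$ and then the inequality of Lemma 5.4, we obtain
$$\begin{aligned}
\mathbb E_k\Big[D_k+\frac{\beta_k}3Z_k\Big]
&\le D_{k-1}+\frac{\beta_k}3Z_{k-1}-\frac{\sigma\beta_k}{R}\Big(\frac16\|\tilde x\|^2+\frac1{18}\sum_s\mu_s\delta_s^2\Big)\\
&\le D_{k-1}+\frac{\beta_k}3Z_{k-1}-\frac{\sigma\beta_k}{12R}Z_{k-1}
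\;=\;D_{k-1}+\frac{\beta_{k-1}}3Z_{k-1}.
\end{aligned}$$
Initially $D_0=\frac12\|x_0-x^*\|^2$, and $Z_0\le D_0$ by (4.2). The output minimizes $\ell_T$, so $D_T\ge\frac{\beta_T}2\|x_{\rm out}-x^*\|^2$. Taking full expectations and telescoping proves Theorem 5.1.

## 5.2 Proofs of Missing Lemmas

*Proof of Lemma 5.3.* Let $F=\sum_sz_sq_s$ be the sum in Line 4, and let $J$ be the vector added to $h$ in Line 7. The function
$$\ell'=\ell_{k-1}+\eta_k(g+\langle F,\cdot\rangle)$$
is $\beta_k$-strongly convex and is minimized at $x_k$. Since $\ell_k=\ell'+\langle J,\cdot\rangle$,
$$\min\ell_k\ \ge\ \ell'(x_k)+\langle J,x_k\rangle-\frac{\|J\|^2}{2\beta_k}\ \ge\ \min\ell_{k-1}+\eta_kg(x_k)+\langle\eta_kF+J,x_k\rangle-\frac{\|J\|^2}{2\beta_k}.$$
Subtracting this from $\ell_k(x^*)$ gives
$$D_k\le D_{k-1}+\eta_k\big(g(x^*)-g(x_k)\big)-\langle\eta_kF+J,\tilde x\rangle+\frac{\|J\|^2}{2\beta_k}.\tag{5.2}$$

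Because $p_s/\rho_s=1/R$ and $\sum_s\delta_sq_s=Kx_k-F$, we have
$$\mathbb E_k[\eta_kF+J]=\eta_kKx_k+\frac{\beta_k}3\sum_sp_s\mu_s\delta_s\mathbf e_{u(s)}.$$
Because $q_s[u(s)]=0$ and $\mu_s\le1$, drawing $s$ gives
$$\|J\|^2=\frac{\beta_k^2\delta_s^2}9(\mu_s+\mu_s^2)\le\frac29\beta_k^2\mu_s\delta_s^2.$$
Finally, $-Kx^*\in\partial g(x^*)$ and $\langle K\tilde x,\tilde x\rangle=0$ imply
$$g(x_k)-g(x^*)+\langle Kx_k,\tilde x\rangle\ge\frac\sigma2\|\tilde x\|^2.$$
Substitute these three facts into the expectation of (5.2), and use $\eta_k=\beta_k/(3R)$. $\square$

*Proof of Lemma 5.4.* If $s$ is drawn, then $z_s-x^*[u(s)]$ changes from $\tilde x_s-\delta_s$ to $\tilde x_s$, and the other stored values are unchanged. This gives the identity. For the inequality, multiply $(\tilde x_s-\delta_s)^2\le4\tilde x_s^2+\frac43\delta_s^2$ by $\mu_s/2$, sum over $s$, and apply (4.2). $\square$

*Proof of Lemma 5.2.* We keep scalars $\zeta_s$ and a vector $c$, all initially zero, such that
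$$h=c+\sum_s(H_kz_s+\zeta_s)\,q_s.\tag{5.3}$$
Line 4 then only replaces $H_{k-1}$ by $H_k$. Line 7 becomes three scalar updates:
$$z_s\leftarrow z_s+\delta,\qquad \zeta_s\leftarrow\zeta_s+\Big(\frac{\beta_k}{3\rho_s}-H_k\Big)\delta,\qquad c[u(s)]\leftarrow c[u(s)]+\frac{\beta_k\mu_s\delta}3.$$
We draw $s$ in constant time with an alias table. Since $g$ is separable, Line 6 then needs only $h[u(s)]$ and one scalar proximal map.

It remains to evaluate one coordinate of (5.3). Call a pair $(s,v)$ with $q_s[v]\ne0$ a *push pair* if $\rho_s\le\nu_v$, and a *pull pair* otherwise. For each line $v$, store a list of its pull pairs and the two sums
$$P_v=\sum_{s:\,(s,v)\text{ push}}z_s\,q_s[v],\qquad Q_v=\sum_{s:\,(s,v)\text{ push}}\zeta_s\,q_s[v].$$
Then
$$h[v]=c[v]+H_kP_v+Q_v+\sum_{s:\,(s,v)\text{ pull}}(H_kz_s+\zeta_s)\,q_s[v].$$

A push pair $(s,v)$ is touched only to update $P_v$ and $Q_v$ when $s$ is drawn, which has probability $\rho_s/R$. A pull pair is touched only when a piece owned by $v$ is drawn, which has probability $\nu_v/R$. In both cases the probability is $\min\{\rho_s,\nu_v\}/R$, and these probabilities sum to $C/R$.

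Building the tables and evaluating Line 9 each take $O(m)$ time. $\square$

## 5.3 Choosing the Rates

*Proof of Theorem 1.1.* Give each line $u$ one piece, with rate $\max\{\sigma,r_u\}$. Then (4.2) holds, and
$$C\le\sum_{(u,v)}\big(\sigma+\min\{r_u,r_v\}\big)=2m\sigma+2\Lambda.$$
Since $r_u\le\sum_va_{uv}$ and $a_{uv}\le\min\{r_u,r_v\}$, we also have $R\le2m\sigma+2\Lambda$. Now apply (5.1). $\square$

*Proof of (1.2).* Charging each entry to the line it is assigned to gives
$$\sum_{A_{ij}\ne0}\min\{\|a_i\|,\|a^j\|\}^2\le\alpha\sum_ur_u^2=2\alpha\|A\|_F^2.$$
The first inequality follows by Cauchy–Schwarz. For the second, let each row with at most $\sqrt m$ nonzeros keep its entries, and assign all other entries to their columns. There are fewer than $\sqrt m$ other rows, so $\alpha\le\sqrt m$. $\square$

*Proof of Theorem 1.2.* The lines that cross $u$ are all rows or all columns, so $\sum_v\omega_{uv}\le1$. Put
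$$\lambda_{uv}=\max\big\{\sigma,\ \min\{r_u,\ a_{uv}/\sqrt{\omega_{uv}}\}\big\}.$$
Give entry $v$ of $K\mathbf e_u$ the rate equal to the power of two in $[2\lambda_{uv},4\lambda_{uv})$. Group the entries of $K\mathbf e_u$ with equal rates into one piece. Sorting does this in $O(m\log m)$ time.

Condition (4.2) holds because
$$\sum_{s:\,u(s)=u}\mu_s\le\frac14\sum_v\Big(\frac{a_{uv}^2}{r_u^2}+\omega_{uv}\Big)\le\frac12.$$
The rates of the pieces owned by $u$ are distinct powers of two below $4\max\{\sigma,r_u\}$. Hence $\nu_u\le8\max\{\sigma,r_u\}$, and so $C\le16m\sigma+8\Lambda^\star$. The $(u,v)$ term of $\Lambda^\star$ is at least $a_{uv}$. Hence $\sum_ur_u\le\Lambda^\star$ and $R\le16m\sigma+8\Lambda^\star$. The running time follows from (5.1).

We now prove (1.3). The bound $2\Lambda$ is immediate. For the second bound, keep only the first summand of $\omega_{uv}$. If line $u$ has $m_u$ nonzeros, then Hölder's inequality, followed by Cauchy–Schwarz on the rows and on the columns, gives
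$$\Lambda^\star\le\sqrt2\sum_u\Big(\sum_va_{uv}^{2/3}\Big)^{3/2}\le\sqrt2\sum_u\sqrt{m_u}\sum_va_{uv}\le2\sqrt{2m}\,L_{\rm co}.$$

For the third bound, keep only the second summand and fix $t>0$. Consider the two ordered pairs that belong to an entry $A_{ij}$. If $\min\{\|a_i\|,\|a^j\|\}\le t$, each contributes at most $t$. Otherwise each contributes at most
$$\frac{\sqrt2\,|A_{ij}|\,\|A\|_F}{t}\le\frac{\sqrt2\,|A_{ij}|\,\|a_i\|\,\|A\|_F}{t^2}.$$
Thus $\Lambda^\star\le2mt+2\sqrt2\,\Gamma/t^2$. Take $t=(\Gamma/m)^{1/3}$. $\square$

# 6 RC_CD in the Non-Strongly Convex Case

Now let $g$ be merely convex, and assume that the solution set $X^*$ of (4.1) is nonempty. Define
$$G(x,x')=g(x)-g(x')+\langle Kx',x\rangle.$$
If $\mathcal L$ is the function in (1.1), then $G(x,x')=\mathcal L(w,y')-\mathcal L(w',y)$. Thus $\sup_{x'}G(x,x')$ is the duality gap of $x$. We use `RC_CD` inside the proximal point method [18].

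**Theorem 6.1.**

*(a) Suppose that $\sigma>0$ satisfies $\sigma\,\mathrm{dist}(x,X^*)\le\|e\|$ whenever $e\in Kx+\partial g(x)$. In expected time $O((m+\Lambda/\sigma)\log\frac1\varepsilon)$ one can find $x$ with*
$$\mathbb E\,\mathrm{dist}(x,X^*)^2\le\varepsilon\,\mathrm{dist}(x_0,X^*)^2.$$

*(b) Given only $\Theta\ge\mathrm{dist}(x_0,X^*)$, one can find $x$ with $\mathbb E\sup_{\|x'-x_0\|\le\Theta}G(x,x')\le\varepsilon$ in expected time*
$$O\Big(\Big(m+\frac{\Lambda\Theta^2}\varepsilon\Big)\log\Big(2+\frac{\|A\|_F\Theta^2}\varepsilon\Big)\Big).$$

## 6.1 Convergence Analysis

One full proximal step, which takes $O(m)$ time, turns a small distance into a small gap.

**Lemma 6.2.** *Let $g$ be $\sigma$-strongly convex. Put $L=\|A\|_F$ and $\hat x=\mathrm{prox}_{g/L}(x-Kx/L)$. Then*
$$\sup_{x'}G(\hat x,x')\le\frac{8L^2}\sigma\|x-x^*\|^2.$$

*Proof.* Since $K$ is skew-symmetric and $\|K\|_2\le L$, we have $\|LI-K\|_2\le\sqrt2L$. The map $x\mapsto\hat x$ fixes $x^*$ and the proximal map is nonexpansive, so $\|\hat x-x^*\|\le\sqrt2\|x-x^*\|$.

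The vector $e=(LI-K)(x-\hat x)$ lies in $K\hat x+\partial g(\hat x)$ and satisfies $\|e\|\le4L\|x-x^*\|$. By strong convexity and the identity $\langle Kx',\hat x\rangle=\langle K\hat x,\hat x-x'\rangle$,
$$G(\hat x,x')\le\langle e,\hat x-x'\rangle-\frac\sigma2\|\hat x-x'\|^2\le\frac{\|e\|^2}{2\sigma}.\qquad\square$$

*Proof of Theorem 6.1.* For a point $x$, let $p$ solve (4.1) with $g$ replaced by $g+\frac\sigma2\|\cdot-x\|^2$. Then $\sigma(x-p)\in Kp+\partial g(p)$. Monotonicity gives $\langle x-p,p-x^*\rangle\ge0$ for every $x^*\in X^*$. Hence
$$\|x-p\|^2+\mathrm{dist}(p,X^*)^2\le\mathrm{dist}(x,X^*)^2.\tag{6.1}$$

(a) The hypothesis gives $\mathrm{dist}(p,X^*)\le\|x-p\|$. So $\mathrm{dist}(p,X^*)^2\le\frac12\mathrm{dist}(x,X^*)^2$ by (6.1). In expected time $O(m+\Lambda/\sigma)$, Theorem 1.1 finds $x^+$ with $\mathbb E\|x^+-p\|^2\le\frac1{100}\|x-p\|^2$. By Minkowski's inequality and (6.1),
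$$\mathbb E\,\mathrm{dist}(x^+,X^*)^2\le\Big(\frac1{\sqrt2}+\frac1{10}\Big)^2\mathrm{dist}(x,X^*)^2\le\frac23\,\mathrm{dist}(x,X^*)^2.$$
Repeat this step $O(\log\frac1\varepsilon)$ times.

(b) Take $x=x_0$ and $\sigma=\varepsilon/\Theta^2$. By (6.1), $\|x_0-p\|\le\Theta$. Apply Theorem 1.1 to the regularized problem with relative accuracy $\min\{\frac12,\frac{\sigma^2}{16\|A\|_F^2}\}$, and then apply Lemma 6.2. The regularized gap has expectation at most $\varepsilon/2$. For $\|x'-x_0\|\le\Theta$, removing the regularizer increases $G$ by at most $\sigma\Theta^2/2=\varepsilon/2$. $\square$

*Proof of Theorem 2.2.* Take $\psi_j=0$ and $\chi_i(y_i)=b_iy_i+\frac\sigma2y_i^2$. Then
$$Kx+\nabla g(x)=(A^Ty,\ \sigma y+b-Aw),$$
which vanishes at $w=w^*$, $y=(Aw^*-b)/\sigma$.

In singular bases of $A$, the linear part of this map is block diagonal. It equals $\sigma I$ on $\ker A^T$, and it has a block $\left(\begin{smallmatrix}0&t\\-t&\sigma\end{smallmatrix}\right)$ for each singular value $t\ge\sigma$. The smaller singular value of such a block is $\sqrt{t^2+\sigma^2/4}-\sigma/2\ge\sigma/2$. Apply Theorem 6.1(a) with parameter $\sigma/2$, starting from $(w_0,0)$. $\square$

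# 7 A Lower Bound

As in classical lower bounds for first-order methods [15], we restrict attention to methods that stay in the span of what they have computed.

Let each $x[u]$ lie in a Hilbert space. Let each $A_{ij}$ be an operator of norm at most $M_{ij}$, where $M$ is a given nonnegative matrix. Take $g(x)=\frac\sigma2\|x\|^2-\langle b,x\rangle$.

A *span method* keeps a subspace $W_u$ for each line, initially spanned by $b[u]$. A *product* $u\to v$ applies the block $K_{vu}$ to a vector of $W_u$ and adjoins the result to $W_v$. Products may be chosen adaptively and at random. The output must satisfy $x[u]\in W_u$ for all $u$.

Started at zero, `RC_CD` is a span method. Its analysis carries over if $r_u$ and $\|q_s\|$ are computed from $M$. Products of coordinates become inner products, and the formula for $\|J\|^2$ becomes an upper bound. Thus it uses $O((m+\Lambda(M)/\sigma)\log\frac1\varepsilon)$ products in expectation.

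A *packing* of $M$ is a family of pairwise disjoint sets of positions $I_l\times J_l$ with $|I_l|=|J_l|=k_l$, together with numbers $t_l\ge\sigma$ such that $M_{ij}\ge t_l/\sqrt{k_l}$ on $I_l\times J_l$. We call these sets *squares*. The value of the packing is $\Pi=\sum_lk_l^2t_l$.

**Theorem 7.1.** *For every packing of $M$, there is an instance on which every span method that uses $T$ products in expectation has*
$$\mathbb E\|x-x^*\|^2\ge\frac1{110}\exp\Big(-\frac{24\sigma T}\Pi\Big)\|x^*\|^2.$$

*Proof.* First consider one square $I\times J$ with parameters $k$ and $t$.

**The instance.** Fix $u_0\in J$. A *word of length* $N\ge0$ is a sequence $(u_0,u_1,\dots,u_N)$ whose odd-indexed letters lie in $I$ and whose even-indexed letters lie in $J$. The words ending in $u$ form an orthonormal basis for the space of line $u$.

Let $S$ map each word to the sum of its $k$ one-letter extensions, and set
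$$K=\frac t{2\sqrt k}(S-S^*).$$
Each nonzero block of $S$ is an isometry, so each block of $K$ has norm at most $t/\sqrt k$. The operator $K$ is skew and couples only $I$ with $J$, so it has the required form.

Let $f_N$ be the normalized sum of all words of length $N$, and let $f_{-1}=0$. Then $Kf_N=\frac t2(f_{N+1}-f_{N-1})$. Choose $\theta\in(0,1)$ with $\theta^{-1}-\theta=2\sigma/t$, and note that $\theta\ge e^{-\sigma/t}$. Put
$$x^*=\sum_{N\ge0}(-\theta)^Nf_N,\qquad b=(\sigma I+K)x^*.$$
By the choice of $\theta$, the vector $b$ is a multiple of $f_0$.

**What a run can reach.** Fix any run with $T$ products. Call a word *reached* if
$$u_0\to u_1,\ \dots,\ u_{N-1}\to u_N$$
is a subsequence of the products performed so far. Prefixes of reached words are reached. A product $u\to v$ maps a word to a combination of its extension by $v$ and, possibly, a prefix. By induction, every $W_u$ is supported on reached words.

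Let $j=\lfloor6T/k^2\rfloor+1$, and take a uniformly random word of any fixed length $N\ge2j$. Its list of pairs $(u_1,u_2),\dots,(u_{2j-1},u_{2j})$ is uniform over $k^{2j}$ possibilities. At most $\binom Tj$ of these are subsequences of the run. The word is therefore reached with probability at most
$$\Big(\frac{eT}{jk^2}\Big)^j\le\frac12.$$
The vector $x^*$ is constant on words of equal length, and $\sigma\le t$. Hence
$$\|x-x^*\|^2\ge\frac12\theta^{4j}\|x^*\|^2\ge\frac1{110}\exp\Big(-\frac{24\sigma T}{k^2t}\Big)\|x^*\|^2.\tag{7.1}$$

**Several squares.** Give each line the direct sum of its spaces from the different squares. Scale the $l$-th solution to have squared norm $k_l^2t_l/\Pi$. The squares are disjoint, so the norm bounds still hold and each product acts on at most one summand.

Suppose square $l$ receives $T_l$ products. By (7.1) and Jensen's inequality, the squared error is at least
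$$\frac1{110}\sum_l\frac{k_l^2t_l}\Pi\exp\Big(-\frac{24\sigma T_l}{k_l^2t_l}\Big)\ge\frac1{110}\exp\Big(-\frac{24\sigma\sum_lT_l}\Pi\Big).$$
This holds for every run. Applying Jensen's inequality over the random choices of the method completes the proof. $\square$

**Corollary 7.2.** *Let $\bar r_1\ge\dots\ge\bar r_n\ge\sigma$ and $\varepsilon\le10^{-3}$. Consider the $n\times n$ instances in which the $i$-th row and the $i$-th column of $M$ have norm at most $\bar r_i$. The optimal worst-case expected number of products for a span method to reach $\mathbb E\|x-x^*\|^2\le\varepsilon\|x^*\|^2$ is of order*
$$\frac1\sigma\sum_{i=1}^ni\,\bar r_i\cdot\log\frac1\varepsilon.$$

For comparison, the one-sided bounds on this class have $n\sum_i\bar r_i$ in place of $\sum_ii\,\bar r_i$.

*Proof.* Both $m\sigma$ and $\Lambda(M)$ are at most $\sum_{i,j}\min\{\bar r_i,\bar r_j\}\le2\sum_ii\,\bar r_i$. This gives the upper bound.

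For the lower bound, use the nonempty sets $I_l=J_l=\{2^l,\dots,2^{l+1}-1\}\cap[n]$, for $l\ge0$. Put $t_l=\bar r_{\max I_l}$, and let $M$ equal $t_l/\sqrt{k_l}$ on the $l$-th square and zero elsewhere. This $M$ belongs to the class. We have $\bar r_1=k_0^2t_0$ and $\sum_{i\in I_{l+1}}i\,\bar r_i\le8k_l^2t_l$. Hence $\sum_ii\,\bar r_i\le9\Pi$, and Theorem 7.1 applies. $\square$

For $\sigma\le1$, Theorem 7.1 also matches our bounds on the sparse families of Section 1.

- A block-diagonal $M$ with all-ones blocks of size $\alpha\times\alpha$ has a packing of value $m\sqrt\alpha=\sqrt{\alpha m}\,\|M\|_F$. This matches (1.2), and a single block shows that the exponent $3/4$ is sharp.
- The arrow pattern, packed with single entries, has value $m$, which is of order $n$.
- The Zipf pattern contains an all-ones square of side $\lfloor\sqrt n\rfloor$, whose value is of order $n^{5/4}$.
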